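\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\rope}{\mathrm{rope}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Gauge Obstruction to Sharing Low-Rank Adapters\\ Across Attention Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypernetwork-driven low-rank adaptation (HyRA) generates the adapters of all $H$ attention heads from one network, so that similar heads can pool their data. If all heads needed the same update, this would divide the squared weight norm required for a task by $H$. We show that a symmetry of pre-training obstructs this gain. Training from a Gaussian initialization with AdamW, SGD or Muon leaves the $m$ coordinates of each head in an independent random order, with random signs. We deduce that for each convex fine-tuning loss and each $t$, with high probability, whatever a hypernetwork with a linear output layer achieves at weight norm $t$ is achieved by non-shared adapters of unrestricted rank at norm $\Gamma t$. Here $\Gamma^2=\widetilde O(1+H/m)$, which is optimal up to logarithms. The hidden layers and the down-projection may be trained in any way. Query adapters with rotary embeddings obey a similar bound against a larger non-shared class. For linearized networks we obtain a task-by-task comparison of sample sizes. When the down-projection is frozen and $m\gg H^2$, a weight-decayed bilinear hypernetwork reduces to the group lasso over heads. Finally, we give a gauge-covariant hypernetwork whose largest gain in squared norm is exactly the overlap of the frozen heads. On an explicit attention layer it learns from $O(m)$ examples, while every method that sees only predictions, labels and adapter derivatives needs $\Omega(Hm)$.
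\end{abstract}

\section{Introduction}

Large pre-trained models are usually adapted to a new task by training a few added parameters \cite{houlsby}. The most common choice is low-rank adaptation (LoRA) \cite{hu}, which adds a product of two thin matrices to the query and value projections. Downstream data are often scarce, so it matters how many examples a given parameterization needs.

Attention heads are known to be redundant \cite{michel,voita}. Diep et al.\ \cite{hyra} therefore proposed HyRA, in which one hypernetwork \cite{ha} produces the adapters of all heads in a layer. They report gains in accuracy, and attribute them to heads pooling their gradients in a common representation. Their theory gives estimation rates in two mixture-of-experts models, one shared and one not. Each model is fitted to data that it generated itself, so the two parameterizations are never compared on the same task. This leaves the following question.

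\begin{tcolorbox}
\textbf{(Q)} \emph{For a given pre-trained model and a given task, how much can be gained by generating the adapters of all heads from one hypernetwork?}
\end{tcolorbox}

The natural guess is a factor of up to $H$, attained when all heads need the same update. But ``the same update'' refers to coordinates. Each head has an internal basis, its \emph{gauge}, which can be changed without changing the function that the network computes. HyRA ties coordinate $i$ of one head to coordinate $i$ of every other head, while pre-training chooses these coordinates independently at random.

It follows easily that the updates which a fixed task asks of two heads are nearly orthogonal. This does not answer (Q). A task can have many good solutions, and the hypernetwork picks one after the gauges have been drawn. It also trains a down-projection, which may have more parameters than there are random signs. We handle the first difficulty by convex duality. We handle the second by a bound on the norm of a three-way tensor whose random signs depend on only two of its indices.

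\begin{tcolorbox}[colback=gray!5,colframe=gray!40]
\textbf{Contributions.} The first three items assume the pre-training of Proposition~\ref{prop:gauge}. They concern value adapters, and query adapters without rotary embeddings. Theorems~\ref{thm:pool} and~\ref{thm:main} also have rotary versions.
\begin{itemize}
\item For any differentiable loss, pooling the gradients of all heads at the pre-trained model increases the squared slope by at most $\Gamma^2=\widetilde O(1+H/m)$. For convex losses, sharing saves at most this factor in squared weight norm over non-shared adapters of unrestricted rank (Theorems~\ref{thm:pool} and~\ref{thm:main}).
\item For linearized networks with bounded features and Lipschitz convex losses, non-shared adapters fitted to $\widetilde O(\Gamma^2T/\epsilon^2)$ examples come within $\epsilon$ of every hypernetwork whose output layer took $T$ normalized SGD steps from zero (Theorem~\ref{thm:sample}).
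\item With a frozen down-projection, $\Gamma$ improves to $1+o(1)$ when $m\gg H^2$. For convex losses, a weight-decayed bilinear hypernetwork then reduces to head selection (Theorem~\ref{thm:frozen}).
\item Generating the adapters in the residual stream removes the obstruction, and saves a factor of order $H$ in sample size on an explicit attention layer (Proposition~\ref{prop:cov} and Theorem~\ref{thm:sep}).
\end{itemize}
\end{tcolorbox}

\section{Background}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The Euclidean norm of a vector, matrix or array is $\|\cdot\|$. The operator and nuclear norms of a matrix are $\|\cdot\|_\op$ and $\|\cdot\|_\nuc$. A star on a norm denotes its dual. The symbol $\widetilde O$ hides logarithmic factors.

\medskip\noindent\textbf{Multi-head attention.} Head $h\in[H]$ has its own frozen matrices $P_{Q,h},P_{K,h},P_{V,h}\in\R^{m\times d}$ and $P_{O,h}\in\R^{d\times m}$. Biases are omitted. The output at token $x_p$ is
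\[
\sum_{h=1}^H P_{O,h}\sum_q \operatorname{softmax}_q\Big(\frac{\langle P_{Q,h}x_p,P_{K,h}x_q\rangle}{\sqrt m}\Big)P_{V,h}x_q .
\]
The layer may sit in a network of any depth, whose pre-trained weights we call $\theta$. An \emph{adapter} is an element $\Delta=(\Delta_1,\dots,\Delta_H)$ of $\cE=(\R^{m\times d})^H$. It is added either to the query projections or to the value projections.

\medskip\noindent\textbf{Non-shared adaptation.} Multi-head LoRA sets $\Delta_h=B_hA_h$, with separate factors for each head. Its weight norm is $\sum_h\|B_h\|\|A_h\|$. Minimizing over factorizations of any rank gives \cite{srebro}
\[
\|\Delta\|_\ind=\sum_h\|\Delta_h\|_\nuc,\qquad \|G\|_\ind^*=\max_h\|G_h\|_\op .
\]

\noindent\textbf{Hypernetwork-driven adaptation.} A hypernetwork with a linear output layer and last hidden width $k$ produces
\begin{equation}\label{eq:hyper}
\Delta_h=B_hA,\qquad B_h=\sum_{a=1}^k z_{ha}W_a,\qquad W_a\in\R^{m\times r},\quad A\in\R^{r\times d}.
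\end{equation}
Here $W=(W_a)$ is the output layer and $A$ is the down-projection. Row $h$ of $Z=(z_{ha})$ is the \emph{code} of head $h$. In HyRA, the code is computed from a learned head embedding by layer normalization and one hidden layer. We allow $Z$ and $A$ to be arbitrary, which covers every choice of hidden layers.

View $\Delta$ as an $H\times m\times d$ tensor, and let $\|\Delta\|_\sh$ be its tensor nuclear norm:
\begin{gather*}
\|\Delta\|_\sh=\min\Big\{\sum_j\|z_j\|\|u_j\|\|v_j\|:\ \Delta=\sum_j z_j\otimes u_j\otimes v_j\Big\},\\
\|G\|_\sh^*=\max_{\|u\|=\|v\|=1}\Big(\sum_h(u^\top G_hv)^2\Big)^{1/2}.
\end{gather*}
Expand \eqref{eq:hyper} over the columns of $Z$ and the rows of $A$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weights}
\|\Delta\|_\sh\le\|Z\|\,\|W\|\,\|A\|.
\end{equation}
We call the right side the \emph{weight norm} of the hypernetwork. Taking each $z_j$ to be a coordinate vector gives the first inequality below, and $\|z\|_1\le\sqrt H\|z\|$ gives the second:
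\begin{equation}\label{eq:trivial}
\|\Delta\|_\sh\le\|\Delta\|_\ind\le\sqrt H\,\|\Delta\|_\sh .
\end{equation}
The second is an equality when all $\Delta_h$ coincide. Norm-based sample sizes are quadratic in the norm, so this is the hoped-for factor $H$.

\section{Theoretical Developments}

Section~\ref{sec:gauge} describes the randomness left by pre-training and its effect on gradients. Sections~\ref{sec:trained} and~\ref{sec:frozen} compare shared and non-shared adapters when the down-projection is trained and when it is frozen.

\subsection{Multi-head LoRA meets Gauge Symmetry}\label{sec:gauge}

Let $R=(R_1,\dots,R_H)$ be orthogonal $m\times m$ matrices, and put $R\Delta=(R_h\Delta_h)_h$. For value adapters, define $R\cdot\theta$ by
\[
P_{V,h}\mapsto R_hP_{V,h},\qquad P_{O,h}\mapsto P_{O,h}R_h^\top .
\]
For query adapters, multiply both $P_{Q,h}$ and $P_{K,h}$ on the left by $R_h$ instead. The network $R\cdot\theta$ with adapter $R\Delta$ computes the same function as $\theta$ with adapter $\Delta$. Hence a downstream loss, whether empirical or population, satisfies
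\begin{equation}\label{eq:loss}
\cL_{R\cdot\theta}(R\Delta)=\cL_\theta(\Delta).
\end{equation}
We let each $R_h$ range over one of three groups $\mathbb G$:
\begin{description}
\item[(Perm)] the signed permutation matrices;
\item[(Orth)] all orthogonal matrices, with $m\ge3$;
\item[(Rope)] the diagonal sign matrices that are constant on each rotary pair of coordinates.
\end{description}
For query adapters with rotary embeddings we use only the last group, which commutes with the rotations.

\begin{proposition}\label{prop:gauge}
Initialize each projection matrix with i.i.d.\ centered Gaussian entries, independently of everything else. After pre-training with AdamW, $R\cdot\theta$ has the same law as $\theta$ for every $R\in\mathbb G^H$ in case (Perm). If the projections are trained with SGD or Muon, this also holds in case (Orth). For query adapters with rotary embeddings, both conclusions are replaced by case (Rope).
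\end{proposition}

The proof is in Appendix~\ref{app:gauge}. In the rest of Section 3 we assume this invariance and \eqref{eq:loss}. Probabilities refer to the pre-training run, and the downstream task is fixed independently of it.

A measurable function $G(\theta)\in\cE$ is \emph{equivariant} if $G(R\cdot\theta)=RG(\theta)$ for all $R\in\mathbb G^H$. One example is $\nabla\cL_\theta(0)$. Another is the gradient at any iterate of non-shared LoRA, started from $B_h=0$ and trained by an optimizer that commutes with $\mathbb G$.

In case (Rope), the index $i\in[m]$ names a frequency, so it has the same meaning in all heads. Let $\Delta^i\in\R^{H\times d}$ collect row $i$ of every head, and define
\[
\|\Delta\|_\rope=\min_{X+Y=\Delta}\ \sum_h\|X_h\|_\nuc+\sum_i\|Y^i\|_\nuc .
\]
This is the weight norm of one ordinary LoRA per head plus one per coordinate. No two entries of their up-projections are tied.

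\begin{theorem}[Pooling of gradients]\label{thm:pool}
Let $G(\theta)$ be equivariant, let $\delta\in(0,1)$, and put $\Lambda=\log(8mH/\delta)$. With probability at least $1-\delta$,
\[
\|G\|_\sh^*\le\Gamma\,\|G\|_\ind^*,\qquad\text{where}\qquad
\Gamma=\begin{cases}
6\Lambda+2\sqrt{\Lambda H/m}&\text{in case (Perm)},\\[2pt]
C\sqrt{1+(H+\log(1/\delta))/m}&\text{in case (Orth)},
\end{cases}
\]
and $C$ is an absolute constant. In case (Rope), the same holds with $\|G\|_\rope^*$ in place of $\|G\|_\ind^*$ and with $\Gamma=8\Lambda$.
\end{theorem}

Appendix~\ref{app:pool} contains the proof. When $G$ is a gradient, $\|G\|_\sh^*$ is the steepest slope per unit of shared norm, and $\|G\|_\ind^*$ is the steepest slope within a single head. The theorem needs no convexity, and $\Gamma$ does not depend on $d$, $r$ or $k$.

\subsection{With a Trainable Down-projection}\label{sec:trained}

For convex losses, the first-order statement becomes a global one. Examples are a convex loss of the linearized network \cite{malladi}, cross-entropy for value adapters followed by a linear read-out, and matching target attention weights in KL divergence with query adapters.

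\begin{theorem}[Main theorem]\label{thm:main}
Suppose that $\cL_\theta:\cE\to\R$ is convex for every $\theta$. Fix $t>0$, and take $\Gamma$ from Theorem~\ref{thm:pool}. In cases (Perm) and (Orth), with probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
\min_{\|\Delta\|_\ind\le\Gamma t}\cL_\theta(\Delta)\ \le\ \min_{\|\Delta\|_\sh\le t}\cL_\theta(\Delta)\ \le\ \min_{\|\Delta\|_\ind\le t}\cL_\theta(\Delta).
\end{equation}
In case (Rope), the same holds with $\|\cdot\|_\rope$ in place of $\|\cdot\|_\ind$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By \eqref{eq:weights}, the middle term is a lower bound for every hypernetwork of weight norm at most $t$. This includes hypernetworks designed with full knowledge of $\theta$ and of the task.

HyRA uses separate output layers for queries, for values and for different layers. With $N$ such groups, add the norms over the groups. The dual norms become maxima, so both theorems hold with $\delta/N$ in place of $\delta$ in the definition of $\Gamma$.

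\medskip\noindent\textbf{Sharpness.} Put a fixed layer in a uniformly random gauge $R$, and take the linear loss $-\langle G,\Delta\rangle$ with $G_h=R_he_1e_1^\top$. The smallest factor for which \eqref{eq:sandwich} holds satisfies
\[
\Gamma^2=\Big\|\sum_hR_he_1e_1^\top R_h^\top\Big\|_\op\ge\max\{1,H/m\}.
\]
For fixed $\delta$, the bound is therefore optimal up to a constant in case (Orth), and up to logarithms in case (Perm). In the latter case this $\Gamma^2$ is the maximum load of $H$ balls in $m$ bins. That load has order $\log m/\log\log m$ when $H=m$ \cite{raab}, so the logarithms cannot be removed entirely.

Convexity cannot be dropped. The loss $\sum_h(\|\Delta_h\|-1)^2$ satisfies \eqref{eq:loss}. It vanishes at shared norm $\sqrt H$, but not below non-shared norm $H$.

\medskip\noindent\textbf{Problem setup for sample sizes.} Consider predictions that are linear in the adapter:
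\[
f_\Delta(x)=f_0(x)+\sum_h\langle\Phi_h(x),\Delta_h\rangle,\qquad \cL_\theta(\Delta)=\E\,\ell(f_\Delta(x),y).
\]
Here $f_0$ is the pre-trained prediction, and $\Phi_h$ is its derivative in $\Delta_h$. Assume that $\ell(\cdot,y)$ is convex, nonnegative and $1$-Lipschitz, with $\ell(f_0(x),y)\le1$. Assume also that for every $\theta$ and $h$,
\begin{equation}\label{eq:features}
\|\E\,\Phi_h\Phi_h^\top\|_\op\le1,\qquad\|\E\,\Phi_h^\top\Phi_h\|_\op\le1,\qquad\|\Phi_h(x)\|_\op\le M .
\end{equation}
The distribution of $(x,y)$ is otherwise arbitrary, and the heads may be correlated in any way.

A \emph{normalized SGD run} of length $T$ and scale $\nu$ starts from $W=0$ and makes $T$ updates $W\leftarrow W-\eta_jg_j$. Each $g_j$ is a subgradient in $W$ of the loss on one example, and examples may be repeated. Between updates, $Z$ and $A$ may be changed by any rule. We require, for some $\eta>0$, that
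\[
0\le\eta_j\le\eta,\qquad \eta_j\|g_j\|^2\le1,\qquad\text{and}\qquad \eta\|Z\|^2\|A\|^2\le\nu\ \text{ at the end of the run}.
\]

\begin{theorem}\label{thm:sample}
Consider this setup in case (Perm) or (Orth), and fix $t>0$. Put $D=H(m+d)$. Let $\widehat\Delta_n$ minimize the empirical loss over $\{\|\Delta\|_\ind\le\Gamma t\}$ on $n\ge M^2\log D$ i.i.d.\ examples. With probability at least $1-\delta$ over pre-training,
\begin{equation}\label{eq:oracle}
\E\,\cL_\theta(\widehat\Delta_n)\le\min_{\|\Delta\|_\sh\le t}\cL_\theta(\Delta)+4\Gamma t\sqrt{\frac{\log D}{n}},
\end{equation}
where the expectation is over the sample. In particular, suppose that $t=\sqrt{3\nu T}$ and
\[
n\ge48\,\nu\,\Gamma^2\,T\log(D)/\epsilon^2 .
\]
Then, on the same event, $\E\,\cL_\theta(\widehat\Delta_n)\le\cL_\theta(\Delta)+\epsilon$ for the output $\Delta$ of every normalized SGD run of length $T$ and scale $\nu$.
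\end{theorem}

\noindent\textbf{Sample complexity with and without sharing.} The proof is in Appendix~\ref{app:sample}. The last assertion compares against the loss that the hypernetwork actually reaches on the given task. When $H=O(m)$ and $\epsilon,\nu,M$ are fixed, one pass of SGD through a hypernetwork saves at most a polylogarithmic factor in data.

The restriction on $\nu$ matters when $A$ is trained, since a stable run may then have large $\nu$. So the theorem does not exclude a benefit from sharing $A$, which ordinary LoRA already does. The next section isolates the effect of the hypernetwork.

\subsection{With a Frozen Down-projection}\label{sec:frozen}

\textbf{Problem setup.} Fix $A$ independently of $\theta$, as in \cite{lorafa}, and use it in both methods. The unknown is now $B\in(\R^{m\times r})^H$, and the competitor is ordinary rank-$r$ LoRA. Let $[B]$ be the matrix whose $H$ rows are the vectorized $B_h$. The two weight norms become
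\[
|B|_\ind=\sum_h\|B_h\|,\qquad |B|_\sh=\|[B]\|_\nuc=\min\|Z\|\|W\|,
\]
where the minimum is over representations \eqref{eq:hyper}. Define
\[
\Gamma_0^2=\min\Big\{1+\frac{H}{\sqrt{m\delta}},\ \ \frac{2H}{m}+\log\frac{3H}{\delta}\Big\}.
\]

\begin{theorem}\label{thm:frozen}
Let $A$ be frozen, in case (Perm) or (Orth).
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} holds for $|\cdot|_\ind$ and $|\cdot|_\sh$, with $\Gamma_0$ in place of $\Gamma$.
\item[(b)] So does Theorem~\ref{thm:sample}, with the following changes. Condition \eqref{eq:features} becomes $\E\|\Phi_hA^\top\|^2\le1$ and $\|\Phi_h(x)A^\top\|\le M$. The scale condition becomes $\eta\|Z\|^2\le\nu$, and $D=H(mr+1)$.
\item[(c)] Let $\cL_\theta\ge0$ be convex and differentiable in $B$, and let $\lambda>0$ and $k\ge H$. Let $\widehat B$ be generated by any minimizer, over all $Z$ and $W$, of $\cL_\theta(B)+\frac\lambda2(\|Z\|^2+\|W\|^2)$. Let $B^\sharp$ be any minimizer of the group lasso $\cL_\theta(B)+\lambda\sum_h\|B_h\|$. With probability at least $1-\delta$,
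\[
0\le\cL_\theta(\widehat B)-\cL_\theta(B^\sharp)-\langle\nabla\cL_\theta(B^\sharp),\widehat B-B^\sharp\rangle\le\frac{H}{2\sqrt{m\delta}}\,\cL_\theta(0).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:frozen} gives the proof. For the value adapters of a layer with $H=32$ and $m=128$, and for $\delta=0.1$, we get $\Gamma_0^2<7.4$ in place of $32$. In (b), suppose that $\E\|\Phi_hA^\top\|^2=1$ for each head. Then $\|Z\|^2$ is the mean squared feature norm of the output layer, averaged over the gauge, so $\nu\le1$ is the usual step-size rule for SGD.

For the squared loss of a linear model, the middle expression in (c) is the mean squared difference between the predictions of $\widehat B$ and $B^\sharp$ on the data defining the loss. When $m\gg H^2$, the hypernetwork therefore makes nearly the predictions of a method that only decides which heads to adapt, and how strongly.

\medskip\noindent\textbf{Narrow hypernetworks.} The same estimate limits what a small width can represent. This needs neither convexity nor a norm bound, and $A$ may be trained.

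\begin{proposition}\label{prop:width}
Let $\Delta^*(\theta)$ be an equivariant target adapter, in case (Perm) or (Orth). With probability at least $1-\delta$, every $\Delta$ of the form \eqref{eq:hyper} satisfies
\[
\|\Delta-\Delta^*\|^2\ge\|\Delta^*\|^2-k\,\Gamma_0^2\max_h\|\Delta_h^*\|^2 .
\]
\end{proposition}

If all heads need updates of equal size, the relative squared error is thus at least $1-k\Gamma_0^2/H$ at every sample size. This holds even when the heads perform the same function.

\section{Gauge-covariant Hypernetwork Adaptation}

The obstruction arises because \eqref{eq:hyper} writes into the private coordinates of each head. The residual stream has coordinates common to all heads, so we generate the update there.

\medskip\noindent\textbf{The method.} Let $P_h=P_{O,h}$ for value adapters and $P_h=P_{K,h}^\top$ for query adapters. Assume that $P_h$ has rank $m$, and put $U_h=P_h(P_h^\top P_h)^{-1/2}$. Replace \eqref{eq:hyper} by
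\begin{equation}\label{eq:cov}
\Delta_h=U_h^\top\Big(\sum_{a=1}^kz_{ha}\widetilde W_a\Big)A,\qquad \widetilde W_a\in\R^{d\times r}.
\end{equation}
The matrices $U_h$ are computed once. The output layer now has $kdr$ parameters instead of $kmr$. Define the corresponding norm, and the \emph{overlap} of the heads, by
\[
\|\Delta\|_\cov=\min\big\{\|Y\|_\sh:\ Y\in(\R^{d\times d})^H,\ U_h^\top Y_h=\Delta_h\text{ for all }h\big\},\qquad
\omega=\Big\|\sum_hU_hU_h^\top\Big\|_\op .
\]

\begin{proposition}\label{prop:cov}
For fixed $Z,\widetilde W,A$, the function computed with the adapter \eqref{eq:cov} does not depend on the gauge. For every checkpoint whose matrices $P_h$ have rank $m$,
\[
\|\Delta\|_\cov\le\|\Delta\|_\ind\quad\text{for all }\Delta,\qquad\qquad\max_{\Delta\ne0}\frac{\|\Delta\|_\ind^2}{\|\Delta\|_\cov^2}=\omega .
\]
\end{proposition}

\noindent\textbf{Benefits of covariant sharing.} The proof is in Appendix~\ref{app:cov}. The overlap is $1$ when the heads use orthogonal subspaces, and $H$ when their subspaces have a common direction. So the largest gain of \eqref{eq:cov} is a measure of redundancy that can be read off the checkpoint before fine-tuning.

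\section{A Solvable Attention Layer}

We now exhibit a layer on which the full factor $H$ appears in the sample size.

\medskip\noindent\textbf{Setting.} Let $H\ge2$ and $d\ge\max\{m,H+1\}$. The sequence consists of the tokens $x_p=e_{p+1}$ for $p\in[H]$ and the two tokens $\pm e_1$. Choose the queries and keys so that, in head $h$, position $p$ gives a token $x$ the score $q_{ph}\langle e_1,x\rangle$. The attention average of the first coordinate is then
\[
s_{ph}=\frac{2\sinh q_{ph}}{2\cosh q_{ph}+H},
\]
which can take any value in $(-1,1)$. Choose the $q_{ph}$ so that $(s_{ph})$ is an orthogonal matrix. Let $P_{V,h}=0$, and let every $P_{O,h}$ equal one matrix $U$ with orthonormal columns. We adapt the values, with $r=1$ and $A=e_1^\top$ frozen.

An input consists of independent read-out vectors $c_1,\dots,c_H\sim N(0,I_d/m)$. The prediction is the sum over $p$ of the inner product of $c_p$ with the output at position $p$. It equals
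\[
\sum_h\langle\phi_h,B_h\rangle,\qquad \phi_h=\sum_ps_{ph}U^\top c_p .
\]
The $\phi_h$ are independent $N(0,I_m/m)$ vectors. Labels are generated by $B_h^*=b/\sqrt H$, for one $b\in\{\pm1\}^m$, with added $N(0,1)$ noise. Thus all heads need the same update, and the unadapted layer has excess squared error $1$. Finally, the layer is put in a uniformly random gauge of type (Perm).

\begin{theorem}\label{thm:sep}
In this setting, the following hold for every $b$.
\begin{enumerate}
\item[(a)] Suppose that a learner accesses the layer and the examples only through labels, predictions, and derivatives with respect to $B$. If $n\le Hm/4$, its expected excess squared error is at least $1/4$.
\item[(b)] Least squares with \eqref{eq:cov}, $k=1$ and all codes equal to $H^{-1/2}$ has expected excess squared error $m/(n-m-1)$ for $n\ge m+2$, in every gauge.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Part (a) covers LoRA and HyRA with this frozen $A$, for any optimizer and any number of epochs.

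\section{Conclusion}

For convex losses and the gauge left by AdamW, a hypernetwork that writes into head coordinates saves a factor $\widetilde O(1+H/m)$ in squared weight norm, however similar the heads are. Generating the update in the residual stream replaces this limit by the overlap of the heads.

The results have limits. The global comparisons need convexity and are stated in Euclidean weight norms. For nonconvex losses, the general results are only Theorem~\ref{thm:pool} and Proposition~\ref{prop:width}. The constants in Theorem~\ref{thm:pool} are too large to be informative at present head counts, and its exact logarithmic factor is open. Heads that share a key projection also share a gauge, so the obstruction does not apply within such a group. We ran no experiments. The results do not contradict the accuracies reported in \cite{hyra}, but they suggest looking for their cause outside the similarity of heads.

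\appendix
\bigskip
\begin{center}\Large\bf Supplement\end{center}

Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the proofs.

\section{Related Works}\label{app:related}

\paragraph{Theory of reparameterized fine-tuning.} The analysis in \cite{hyra} continues mixture-of-experts studies of prefix tuning \cite{prefix} and LoRA \cite{replora}. These concern parameter estimation when the shared model is correct. Other recent work treats the sample complexity of LoRA \cite{arunan} and the rank needed when heads share a down-projection \cite{conangla}. Theorem~\ref{thm:main} instead compares the two parameterizations on one task, with no assumption that either is correct.

\paragraph{Gauge symmetry.} The symmetry of attention heads is well known. Jin et al.\ \cite{jin} observe that the key and value caches of different heads are nearly orthogonal, and align heads before merging them. This is the closest precedent for our remedy. Singh \cite{singh} studies the dependence of Adam on the gauge, and Li et al.\ \cite{atlas} study which fine-tuning methods are gauge-covariant. Closest to our model, Kawamoto et al.\ \cite{kawamoto} use independent signed permutations of head coordinates to bound correlations between LoRA updates of different backbones. Our second-moment bound in Lemma~\ref{lem:gram} is a calculation of that kind. The new step is to control all adapters that a hypernetwork can choose after seeing the gauge. Theorem~\ref{thm:sep}(a) follows the equivariance lower bounds of Ng \cite{ng} and of Li, Zhang and Arora \cite{lza}.

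\paragraph{Norms induced by sharing.} Weight decay on a product induces a nuclear norm \cite{srebro}, a fact applied to attention in \cite{kobayashi}. Nuclear norms across tasks are a standard model of sharing \cite{argyriou}, and the group lasso is due to Yuan and Lin \cite{yuan}. Tying randomly signed and permuted coordinates is a form of feature hashing \cite{weinberger}, where the randomness is introduced on purpose to keep tasks from interacting.

\paragraph{Random tensors.} Norm bounds in terms of rows, columns or fibers are known for matrices \cite{seginer,bvh} and tensors \cite{ndt,boedihardjo} with independent entries. Lemma~\ref{lem:tensor} has only $Hm$ signs for $Hmd$ entries, and its bound is free of $d$. Its reduction to flat vectors is in the tradition of Kahn and Szemer\'edi \cite{fks}.

\section{Proofs of Theoretical Results}\label{app:proofs}

We use four standard inequalities.
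\begin{description}
\item[(F1)] If $\Sigma$ is a sum of independent random matrices that lie between $0$ and $I$, then $\E\tr e^{\Sigma}\le\tr e^{(e-1)\E\Sigma}$ \cite[Lemmas 3.5.1 and 5.4.1]{tropp}.
\item[(F2)] If $F$ is convex and $L$-Lipschitz, and $\varepsilon$ has independent uniform $\pm1$ entries, then $\mathbb P(F(\varepsilon)>\E F+\tau)\le e^{-\tau^2/(8L^2)}$ \cite[Theorem 6.10]{blm}.
\item[(F3)] If $F$ is a $1$-Lipschitz function of independent uniform unit vectors in $\R^m$, with $m\ge3$, then $\mathbb P(F>\E F+\tau)\le e^{-(m-2)\tau^2/2}$ \cite{ledoux}.
\item[(F4)] Let $S$ be a sum of independent centered $d_1\times d_2$ matrices of operator norm at most $M$. If $\|\E SS^\top\|_\op\le v$ and $\|\E S^\top S\|_\op\le v$, then $\E\|S\|_\op\le\sqrt{2v\log(d_1+d_2)}+\frac M3\log(d_1+d_2)$ \cite[Theorem 6.1.1]{tropp}.
\end{description}

\subsection{Proof of Proposition~\ref{prop:gauge}}\label{app:gauge}

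Fix the mini-batches. The map $\theta\mapsto R\cdot\theta$ is orthogonal and preserves each mini-batch loss, so it also maps gradients to gradients.

SGD, including momentum, weight decay and norm clipping, uses only linear combinations and Euclidean norms. It therefore commutes with this map. Muon also applies maps $X\mapsto p(XX^\top)X$, for a polynomial $p$, and these commute with orthogonal multiplication on either side. AdamW treats all entries of a matrix by the same rule, with a first moment that is odd and a second moment that is even in the gradients. It therefore commutes with signed permutations of the entries.

By induction, if training from $\theta^0$ ends at $\theta$, then training from $R\cdot\theta^0$ ends at $R\cdot\theta$. The two initializations have the same law. \qed

\medskip\noindent\textbf{Reduction to a fixed checkpoint.} Let $R$ be uniform on $\mathbb G^H$ and independent of $\theta$. Then $R\cdot\theta$ has the law of $\theta$. To show that $\theta$ has a property with probability $1-\delta$, it suffices to fix $\theta$ and show that $R\cdot\theta$ has it with probability $1-\delta$ over $R$. We use this throughout.

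\subsection{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

The first lemma is the intrinsic-dimension form of the matrix Chernoff bound \cite[Chapter 7]{tropp}.

\begin{lemma}\label{lem:chernoff}
Let $x_1,\dots,x_H$ be independent random vectors of norm at most $1$. Let $\Sigma=\sum_hx_hx_h^\top$, and suppose that $\|\E\Sigma\|_\op\le\mu$. Then
\[
\E\|\Sigma\|_\op\le2\mu+\log(3H),\qquad \mathbb P\big(\|\Sigma\|_\op>2\mu+\log(3H/\delta)\big)\le\delta .
\]
\end{lemma}

\begin{proof}
By (F1), the inequality $e^x-1\le xe^x$, and $\tr\E\Sigma\le H$,
\[
\E e^{\|\Sigma\|_\op}\le1+\E\tr(e^\Sigma-I)\le1+\tr(e^{2\E\Sigma}-I)\le1+2He^{2\mu}\le3He^{2\mu}.
\]
Now apply the inequalities of Jensen and Markov.
\end{proof}

For $G\in\cE$, let $g_{hi}\in\R^d$ be row $i$ of $G_h$, and put
\[
\alpha(G)=\max_h\|G_h\|_\op,\qquad\beta(G)=\max_i\|G^i\|_\op .
\]
Then $\|G\|_\ind^*=\alpha(G)$ and $\|G\|_\rope^*=\max\{\alpha(G),\beta(G)\}$.

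\begin{lemma}[Random signs on two modes]\label{lem:tensor}
Let $\varepsilon\circ G$ have rows $\varepsilon_{hi}g_{hi}$, where the $\varepsilon_{hi}$ are independent uniform signs. Write $\alpha=\alpha(G)$ and $\beta=\beta(G)$. With probability at least $1-\delta$,
\[
\|\varepsilon\circ G\|_\sh^*\le\sqrt{\log(em)}\,\Big(\sqrt2\,\beta+\alpha\sqrt{\log(3H)}+\alpha\sqrt{8\log(4m/\delta)}\Big).
\]
\end{lemma}

\begin{proof}
By homogeneity, take $\alpha=1$. For $u\in\R^m$, let $X(u)$ be the $H\times d$ matrix with rows
\[
x_h(u)=\sum_i\varepsilon_{hi}u_ig_{hi}.
\]
It is linear in $u$, and $\|\varepsilon\circ G\|_\sh^*=\max_{\|u\|=1}\|X(u)\|_\op$.

\medskip\noindent\textbf{Step 1: One direction.} Fix a unit vector $u$. The rows $x_h(u)$ are independent. Each is the image of a unit vector under $G_h^\top$, so it has norm at most $1$. Moreover,
\[
\sum_h\E\,x_h(u)x_h(u)^\top=\sum_iu_i^2\,(G^i)^\top G^i\preceq\beta^2I .
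\]
Lemma~\ref{lem:chernoff} gives $\E\|X(u)\|_\op^2\le2\beta^2+\log(3H)$. Hence
\[
\E\|X(u)\|_\op\le\kappa:=\sqrt2\,\beta+\sqrt{\log(3H)}.
\]

\noindent\textbf{Step 2: All flat directions.} Let $\mathcal U_s$ be the set of vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. It has at most $(2m)^s$ elements. For $u\in\mathcal U_s$, the matrix $X(u)$ is linear in $\varepsilon$. For any real array $\varepsilon$ it satisfies
\[
\|X(u)\|_\op^2\le\sum_h\|x_h(u)\|^2\le\sum_{h,i}\varepsilon_{hi}^2u_i^2\le\|\varepsilon\|^2/s .
\]
So $\|X(u)\|_\op$ is a convex, $s^{-1/2}$-Lipschitz function of $\varepsilon$. Put $\tau^2=8\log(4m/\delta)$. By (F2), the probability that $\|X(u)\|_\op>\kappa+\tau$ for some $u\in\bigcup_s\mathcal U_s$ is at most
\[
\sum_{s\ge1}(2m)^se^{-s\tau^2/8}=\sum_{s\ge1}(\delta/2)^s\le\delta .
\]

\noindent\textbf{Step 3: All directions.} Let $u$ be a unit vector. List the absolute values of its entries as $a_1\ge\dots\ge a_m$, and put $a_{m+1}=0$. Let $u^{(s)}\in\mathcal U_s$ be supported on the first $s$ entries in this order and carry their signs, with zero counted as positive. Then
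\[
u=\sum_sw_su^{(s)},\qquad w_s=\sqrt s\,(a_s-a_{s+1})\ge0 .
\]
Summation by parts and Cauchy--Schwarz give
\[
\sum_sw_s=\sum_sa_s\big(\sqrt s-\sqrt{s-1}\big)\le\Big(\sum_{s=1}^m\frac1s\Big)^{1/2}\le\sqrt{\log(em)} .
\]
Outside the event of Step 2, the triangle inequality yields $\|X(u)\|_\op\le\sqrt{\log(em)}\,(\kappa+\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
By the reduction, we fix $G\ne0$ and bound $\|RG\|_\sh^*$ for uniform $R$. The quantity $\alpha$ is unchanged by $R$, and in case (Rope) so is $\beta$. Normalize $\alpha(G)=1$.

\medskip\noindent\textbf{Case (Perm).} Write $RG=\varepsilon\circ G'$, where $G'$ has rows $g_{h,\pi_h(i)}$. The permutations $\pi_h$ and the signs are independent and uniform. For fixed $i$, the vectors $g_{h,\pi_h(i)}$ are independent over $h$. They have norm at most $1$ and second moment $G_h^\top G_h/m\preceq I/m$. Apply Lemma~\ref{lem:chernoff} with failure probability $\delta/(2m)$ for each $i$. With probability at least $1-\delta/2$,
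\[
\beta(G')^2\le2H/m+\Lambda .
\]
Condition on the permutations, and apply Lemma~\ref{lem:tensor} with $\delta/2$. Each logarithm there is at most $\Lambda$. With total probability at least $1-\delta$,
\[
\|RG\|_\sh^*\le\sqrt\Lambda\,\Big(2\sqrt{H/m}+(\sqrt2+1+\sqrt8)\sqrt\Lambda\Big)\le6\Lambda+2\sqrt{\Lambda H/m}.
\]

\noindent\textbf{Case (Rope).} Split $[m]$ into two sets, each containing one coordinate of every rotary pair. Within each set the signs are independent, and restricting $G$ to it does not increase $\alpha$ or $\beta$. Apply Lemma~\ref{lem:tensor} to both restrictions with $\delta/2$. The norms of the two parts of a unit vector $u$ sum to at most $\sqrt2$. Since $\Lambda\ge1$,
\[
\|RG\|_\sh^*\le\sqrt2\,(\sqrt2+1+\sqrt8)\,\Lambda\max\{\alpha(G),\beta(G)\}\le8\Lambda\|G\|_\rope^* .
\]

\noindent\textbf{Case (Orth).} We have $\|RG\|_\sh^*=\max\|\sum_hz_hG_h^\top R_h^\top u\|$, where the maximum is over unit vectors $z$ and $u$. For fixed $z$ and $u$, the vectors $R_h^\top u$ are independent and uniform on the sphere. The norm in question is a $1$-Lipschitz function of them. The summands are independent and centered, so its mean is at most $1$.

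Take $1/4$-nets of the two spheres, with at most $9^{H+m}$ pairs. By bilinearity, the maximum is at most twice the maximum over these pairs. By (F3), with probability at least $1-\delta$,
\[
\|RG\|_\sh^*\le2+2\sqrt{\frac{2(H+m)\log9+2\log(1/\delta)}{m-2}} .
\]
Since $m\ge3$, this has the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The second inequality in \eqref{eq:sandwich} follows from \eqref{eq:trivial}. For the first, fix $\theta$ and write $\cL=\cL_\theta$.

\medskip\noindent\textbf{Step 1: A certificate that does not depend on the gauge.} Let $\Delta^\sharp$ minimize $\cL$ over $\{\|\Delta\|_\ind\le\Gamma t\}$. Since $\cL$ is finite and convex, it has a subgradient $G$ at $\Delta^\sharp$ such that $\langle G,\Delta-\Delta^\sharp\rangle\ge0$ on this ball. Therefore
\[
-\langle G,\Delta^\sharp\rangle=\Gamma t\,\|G\|_\ind^* .
\]
The ball is invariant under $R$. By \eqref{eq:loss}, the minimum of $\cL_{R\cdot\theta}$ over it is $\cL(\Delta^\sharp)$ for every $R$.

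\medskip\noindent\textbf{Step 2: The certificate bounds every shared adapter.} If $\|\Delta\|_\sh\le t$, then
\[
\cL_{R\cdot\theta}(\Delta)=\cL(R^{-1}\Delta)\ge\cL(\Delta^\sharp)+\langle RG,\Delta\rangle-\langle G,\Delta^\sharp\rangle
\ge\cL(\Delta^\sharp)+t\big(\Gamma\|G\|_\ind^*-\|RG\|_\sh^*\big).
\]
The tensor $G$ was chosen before $R$. By the proof of Theorem~\ref{thm:pool}, the last bracket is nonnegative with probability at least $1-\delta$.

In case (Rope), the norm $\|\cdot\|_\rope$ is invariant under $R$. It dominates $\|\cdot\|_\sh$, because singular value decompositions of the $X_h$ and $Y^i$ write $\Delta$ as a sum of rank-one tensors. So the same proof applies. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

\textbf{Step 1: Learning the non-shared ball.} Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{ssbd} give
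\[
\E\,\cL_\theta(\widehat\Delta_n)-\min_{\|\Delta\|_\ind\le\Gamma t}\cL_\theta(\Delta)\le\frac{2\Gamma t}{n}\,\E\max_h\Big\|\sum_{j=1}^n\sigma_j\Phi_h(x_j)\Big\|_\op .
\]
The maximum is the operator norm of a block-diagonal $Hm\times Hd$ matrix. By \eqref{eq:features} and (F4), its mean is at most $\sqrt{2n\log D}+\frac M3\log D$. This is at most $2\sqrt{n\log D}$, because $n\ge M^2\log D$. Theorem~\ref{thm:main}, applied to the population loss, now gives \eqref{eq:oracle}.

\medskip\noindent\textbf{Step 2: The norm reached by SGD.} We use the norm estimate from the perceptron convergence proof. At step $j$, fix the current $Z$ and $A$, and let $\psi_j(W)$ be the loss on the current example. It is convex and nonnegative, and $\psi_j(0)\le1$. Thus $-\langle g_j,W\rangle\le\psi_j(0)-\psi_j(W)\le1$, and
\[
\|W-\eta_jg_j\|^2\le\|W\|^2+2\eta_j+\eta_j^2\|g_j\|^2\le\|W\|^2+3\eta .
\]
This holds however $Z$ and $A$ were chosen. At the end of the run $\|W\|^2\le3\eta T$, so \eqref{eq:weights} gives $\|\Delta\|_\sh^2\le3\nu T=t^2$. For the stated $n$, the last term of \eqref{eq:oracle} is at most $\epsilon$. \qed

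\subsection{Proofs of Theorem~\ref{thm:frozen} and Proposition~\ref{prop:width}}\label{app:frozen}

\begin{lemma}\label{lem:gram}
Let $G_1,\dots,G_H$ be fixed matrices of the same size, with $m$ rows. Let $R$ be uniform in case (Perm) or (Orth). With probability at least $1-\delta$, we have $\|[RG]\|_\op\le\Gamma_0\max_h\|G_h\|$.
\end{lemma}

\begin{proof}
Normalize $\max_h\|G_h\|=1$, and let $x_h$ be row $h$ of $[RG]$. For both groups, the entries of $R_h$ are centered and uncorrelated, with variance $1/m$. Hence, for any fixed $Y$,
\[
\E\langle R_hG_h,Y\rangle^2=\|YG_h^\top\|^2/m\le\|Y\|^2/m .
\]
That is, $\E\,x_hx_h^\top\preceq I/m$. Lemma~\ref{lem:chernoff} gives the second term in the definition of $\Gamma_0^2$.

For the first term, consider the Gram matrix of the $x_h$. Its diagonal entries are at most $1$. Its off-diagonal part has expected squared Euclidean norm at most $H^2/m$. By Markov's inequality, its operator norm is at most $1+H/\sqrt{m\delta}$ with probability at least $1-\delta$. Both bounds are deterministic numbers, so we may use the smaller.
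\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
The dual norms are $|G|_\ind^*=\max_h\|G_h\|$ and $|G|_\sh^*=\|[G]\|_\op$, and $|B|_\sh\le|B|_\ind$. Part (a) follows from Appendix~\ref{app:main}, with Lemma~\ref{lem:gram} in place of Theorem~\ref{thm:pool}. For (b), repeat Appendix~\ref{app:sample}. In Step 1, treat each $\Phi_hA^\top$ as an $mr\times1$ matrix. In Step 2, use $|B|_\sh\le\|Z\|\|W\|$.

For (c), fix $\theta$ and write $\cL=\cL_\theta$. Let $B^\sharp$ be a group lasso minimizer, with optimal value $v$, and put $G=\nabla\cL(B^\sharp)$. Optimality gives
\[
\max_h\|G_h\|\le\lambda,\qquad-\langle G,B^\sharp\rangle=\lambda|B^\sharp|_\ind .
\]
Define
\[
\mathcal D(B)=\cL(B)-\cL(B^\sharp)-\langle G,B-B^\sharp\rangle=\cL(B)-\langle G,B\rangle-v\ \ge0 .
\]
Any other group lasso minimizer $B'$ has $\mathcal D(B')\le\cL(B')+\lambda|B'|_\ind-v=0$. It therefore minimizes $\mathcal D$, and $\nabla\cL(B')=G$. So neither $G$ nor $\mathcal D$ depends on the choice of $B^\sharp$.

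Now consider the checkpoint $R\cdot\theta$. Since $k\ge H$, the minimum of $\frac12(\|Z\|^2+\|W\|^2)$ over representations of $B$ is $|B|_\sh$ \cite{srebro}. So $\widehat B$ minimizes $\cL(R^{-1}B)+\lambda|B|_\sh$. Comparing it with $RB^\sharp$ and with $0$ gives
\[
\cL(R^{-1}\widehat B)+\lambda|\widehat B|_\sh\le v,\qquad\lambda|\widehat B|_\sh\le\cL(0).
\]
On the event of Lemma~\ref{lem:gram}, $\|[RG]\|_\op\le\Gamma_0\lambda$. Hence
\[
\mathcal D(R^{-1}\widehat B)\le-\lambda|\widehat B|_\sh-\langle RG,\widehat B\rangle\le(\Gamma_0-1)\,\lambda|\widehat B|_\sh\le\frac{H}{2\sqrt{m\delta}}\,\cL(0).
\]
By \eqref{eq:loss}, the left side is the expression in (c) for the checkpoint $R\cdot\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
The rows of $[\Delta]$ lie in the span of the $k$ vectorized matrices $W_aA$. So $[\Delta]$ has rank at most $k$. By the Eckart--Young theorem, $\|\Delta-\Delta^*\|^2\ge\|\Delta^*\|^2-k\|[\Delta^*]\|_\op^2$. Apply the reduction and Lemma~\ref{lem:gram}.
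\end{proof}

\subsection{Proof of Proposition~\ref{prop:cov}}\label{app:cov}

A change of gauge replaces $P_h$ by $P_hR_h^\top$, and hence $U_h$ by $U_hR_h^\top$. The adapter \eqref{eq:cov} becomes $R\Delta$, so the function is unchanged.

Since $U_h^\top U_h=I$, the choice $Y_h=U_h\Delta_h$ is admissible. It gives $\|\Delta\|_\cov\le\|Y\|_\ind=\|\Delta\|_\ind$.

For unit vectors $z,u,v$, the tensor $z\otimes u\otimes v$ produces the adapter $\Delta_h=z_hU_h^\top uv^\top$. This satisfies
\[
\|\Delta\|_\ind=\sum_h|z_h|\,\|U_h^\top u\|\le\Big(u^\top\sum_hU_hU_h^\top u\Big)^{1/2}\le\sqrt\omega .
\]
By the triangle inequality, $\|\Delta\|_\ind\le\sqrt\omega\,\|\Delta\|_\cov$ for all $\Delta$. Now take $u$ to be a top eigenvector of $\sum_hU_hU_h^\top$, and $z_h=\|U_h^\top u\|/\sqrt\omega$. Then $\|\Delta\|_\ind=\sqrt\omega$ and $\|\Delta\|_\cov\le1$, so the bound is attained. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

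\textbf{Part (a).} In the gauge $R$, the features are $R_h\phi_h$ and the target is $B_h^*=R_hb/\sqrt H$. Everything available to the learner is a function of these features and the labels. Given $R$, the features are again independent $N(0,I_m/m)$ vectors, so they are independent of $R$. The $Hm$ entries of $B^*$ are independent and uniform on $\{\pm H^{-1/2}\}$. The excess squared error of an estimate $\widehat B$ is $\|\widehat B-B^*\|^2/m$.

Fix one entry of $B^*$ and condition on the others. The two possible laws of the sample have Kullback--Leibler divergence
\[
n\cdot\frac12\cdot\frac4H\cdot\frac1m=\frac{2n}{Hm}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So the sign of the corresponding entry of $\widehat B$, with zero counted as positive, is wrong with probability at least $1/4$. Each wrong sign contributes at least $1/H$ to $\|\widehat B-B^*\|^2$. Summing over the $Hm$ entries and dividing by $m$ gives $1/4$.

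\medskip\noindent\textbf{Part (b).} By Proposition~\ref{prop:cov}, we may take $R=I$. With $\widetilde W_1=w\in\R^d$, the prediction is $\langle\bar\phi,U^\top w\rangle$, where
\[
\bar\phi=H^{-1/2}\sum_h\phi_h\sim N(0,I_m/m).
\]
The label is $\langle\bar\phi,b\rangle$ plus unit noise, and $U^\top w$ ranges over $\R^m$. This is well-specified Gaussian regression in dimension $m$. The expected excess error of least squares is $\E\tr(S^{-1})$, where $S$ is a standard $m\times m$ Wishart matrix with $n$ degrees of freedom. This equals $m/(n-m-1)$. \qed

\end{document}
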